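# Obeying a Scaling Law while Minimizing Error: Tight Anytime Guarantee for Completely Monotone Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves are routinely fitted by power laws and exponentials. These shapes and their mixtures are *completely monotone*: their successive differences alternate in sign. We ask whether a learner can be forced to have such a curve on every distribution, and at what cost. We give a black-box transformation that achieves this for any multiclass learning rule. In particular, a universally consistent, completely monotone rule exists.

We also determine the cost up to logarithmic factors. Fix $\theta\in(0,1/2]$, and suppose that a given kernel detects a dependence of size $m^{-\theta}$ between instances and labels. Then $\tilde O(m^{2+\theta})$ examples suffice to come within $m^{-\theta}$ of the error of the original rule on $m$ examples. In the worst case $\Omega(m^{2+\theta})$ are necessary. Both bounds build on the optimistic extrapolation that Patil, Nair, Ghalme and Khan used for improving bandits.

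## 1 Introduction

A learning curve gives the expected error of a learner as a function of the sample size $n$. Such curves are extrapolated to decide how much data to collect and which models to abandon [17]. The usual fits are power laws $a+b(n+n_0)^{-c}$ and exponentials $a+be^{-cn}$. Up to the constant $a$, both are positive mixtures of decaying exponentials, which is equivalent to complete monotonicity. Actual learners need not behave this way. A recent study found significant violations of monotonicity or convexity in about 15% of the measured curves, and showed that these curves are harder to fit [21].

Can the desired shape be enforced? For monotonicity, this question goes back to Devroye, Györfi and Lugosi [4] and to an open problem of Viering, Mey and Loog [18]. It was answered by Pestov [13] and by Bousquet et al. [3]. However, a monotone curve may stay flat for a long time and then drop, and the curve of the rule in [3] is a staircase. We study the continuation of that question to differences of all orders, which to our knowledge has not been answered in the literature:

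> Can every learner be converted into a competitive one whose learning curve is completely monotone on every distribution? How many more examples does this take?

A simple example shows the difficulty. Suppose that a small part of the domain is easy, and that the rest is labeled either by coin flips or by an unknown parity on $d$ bits. With $d/3$ examples the two cases are almost indistinguishable. In the first case the curve must level off, and in the second it should eventually fall to zero. But the beginning of a completely monotone curve restricts the rest of it severely. The learner has to prepare for a discovery that it cannot yet see, without knowing when or whether it will come.

**Our Results:** Our starting point is the anytime algorithm of Patil et al. [12] for improving bandits. Under diminishing returns, extending the latest slope of a reward curve gives an *optimistic estimate* of its future. Their algorithm evaluates this estimate at a moving horizon to decide which arm to pull. We use the idea in two ways.

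First, we derive an optimistic estimate for completely monotone curves that reaches quadratically further than the linear one. It yields the lower bound $\Omega(m^{2+\theta})$ (Theorem 1).

Second, we turn the estimate into a cap. Our learner extrapolates its own reward to the next checkpoint and declines to exceed that value. It then runs on a random clock, which converts this single inequality into inequalities of every order. The resulting rule is completely monotone on all distributions and needs $O(m^{2+\theta}\log^4m)$ examples, for all $m$ simultaneously (Theorem 3). It can also be made universally consistent (Theorem 4).

If only convexity is required, the same proofs give the tight exponent $1+\theta$. The higher orders therefore cost a factor of $m$, up to logarithms.

### 1.1 Related Work

The closest work is that of Bousquet et al. [3], which follows earlier wrappers [19, 10] and the universally consistent monotone rule of [13]. Their rule is monotone on every distribution. Its error on $n$ examples exceeds by $O(\sqrt{\log n/n})$ the error of the original rule at some size in $[n/30-1,n]$. We borrow three devices from them: validation at geometrically spaced sizes, holding back some accuracy, and cyclic shifts of the labels. Sellke and Yin [16] prove complete monotonicity for maximum likelihood in certain well-specified Gaussian and Gamma models. Our guarantee on the shape makes no assumption about the distribution. Barzilai et al. [1] study convexity for the optimization curve of gradient descent.

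Optimistic linear extrapolation with a known horizon appears in [7, 15]. The work on improving bandits that followed [12] sharpens the competitive ratio by randomization [2, 9]. All of these papers take the shape of the curves as an assumption.

Our lower bound is related to the approximation of $z^n$ by polynomials of degree about $\sqrt n$ [11] and to moment matching [20]. The clock uses the spectral theory of birth and death chains [8]. Identity (5) below is a probabilistic form of the classical formula for consecutive convergents of a continued fraction. Our notion of signal is the norm of a kernel mean embedding, as in [5].

## 2 Model and Preliminaries

**Model and Problem Definition:** Examples are drawn independently from a distribution $P$ on $X\times\mathbb Z_K$, where $K\ge2$ is the number of labels. A *hypothesis* is a function $g$ with $g(x,y)\ge-1/K$ and $\sum_yg(x,y)=0$. At $x$ it predicts $y$ with probability $1/K+g(x,y)$. Its *reward* is $r(g)=\mathbb E\,g(x,y)$, so its error is $1-1/K-r(g)$. Hypotheses form a convex set containing $0$, and any two rewards differ by at most $1$.

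A *rule* $A$ maps a sample and an independent random seed to a hypothesis. All maps are assumed measurable. For $n\ge0$, we write $f_A(n)$ and $\mathrm{err}_A(n)$ for its expected reward and error on $n$ examples. Let $\Delta f(n)=f(n+1)-f(n)$.

**Definition 1.** A rule $A$ is *completely monotone* if for every $P$, every $n\ge0$ and every $k\ge1$,
$$(-1)^{k-1}\Delta^kf_A(n)\ge0.\tag{1}$$
It is *convex* if (1) holds for $k=1,2$.

The names describe the error curve. The next statement is Hausdorff's moment theorem applied to $f(\infty)-f(n)$.

**Proposition 1 ([6]).** A bounded sequence $f$ satisfies (1) for all $k$ and $n$ if and only if $f(n)=f(0)+\int(1-z^n)\,d\lambda(z)$ for a positive measure $\lambda$ on $[0,1)$. The mass of $\lambda$ is $f(\infty)-f(0)$.

**Signal:** A *feature map* is a map $\varphi$ from $X\times\mathbb Z_K$ to a separable Hilbert space with $\|\varphi\|\le1/K$ and $\sum_y\varphi(x,y)=0$. We write
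$$\mu=\mathbb E\,\varphi(x,y),\qquad u=\|\mu\|,$$
and call $u$ the *signal* of $P$. Every $w$ with $\|w\|\le1$ defines a hypothesis $h_w=\langle w,\varphi\rangle$, whose reward is $\langle w,\mu\rangle$. For example, if $\varphi$ ignores $x$, the signal measures class imbalance. Theorem 1 shows that without a condition on $P$, such as a lower bound on the signal, the cost can be exponential.

**Performance Metric:** We measure how long a rule takes to catch up with a given rule $B$.

**Definition 2.** Fix $B$, $\varphi$ and $\theta\in(0,1/2]$. A rule $A$ has *delay* $n(\cdot)$ if for every $m\ge2$, every $P$ with $u\ge m^{-\theta}$, and every $n\ge n(m)$,
$$\mathrm{err}_A(n)\le\min_{t\le m}\mathrm{err}_B(t)+m^{-\theta}.$$

This is an anytime requirement, since $A$ knows neither $m$ nor $u$.

## 3 Lower Bound and Comparison with Convexity

**Theorem 1.** For $K=2$ there are a countable domain, a feature map, a rule $B$ and a constant $c>0$ such that the following holds for all sufficiently large $m$ and all $u\in[0.96^m,1/300]$.

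(a) For every completely monotone rule $A$ there is a distribution with signal $u$ on which $\mathrm{err}_B(m)\le(3/4)^m$, but $\mathrm{err}_A(n)\ge1/4$ for all $n\le cm^2/u$.

(b) For every convex rule the same holds for all $n\le cm/u$.

Taking $u=m^{-\theta}$ gives delays $\Omega(m^{2+\theta})$ and $\Omega(m^{1+\theta})$, respectively.

**Convex Rules:** With diminishing returns, linear extrapolation gives
$$f(n)\le f(0)+\max\{1,n/k\}\,\big(f(k)-f(0)\big).\tag{2}$$
In the parity example, $f(k)-f(0)=O(u)$ for some $k=\Theta(m)$. This proves part (b).

**Completely Monotone Rules:** The following optimistic estimate also uses only the values up to $k$, but it replaces $n/k$ by $n/k^2$.

**Lemma 2.** For every $k\ge2$ there are reals $\beta_1,\dots,\beta_{k-1}$ with $\sum_t|\beta_t|\le3^k$ and the following property. Let $\Phi(f)=\sum_t\beta_t(f(t)-f(0))$. Every $f$ as in Proposition 1 satisfies
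$$\Phi(f)\le f(\infty)-f(0)\qquad\text{and}\qquad f(n)\le f(0)+20\max\{1,n/k^2\}\,\Phi(f).$$

The first inequality makes $\Phi$ small when the labels are coin flips. Under a random parity, the early values of the curve change by an exponentially small amount, so $\Phi$ remains small. The second inequality then delays the learning of the parity. The proofs are in Appendix A.

## 4 Optimal Algorithm for Completely Monotone Learning

### 4.1 Algorithm and its Guarantees

Set
$$L=2^{1/\theta}\ge4,\qquad\Lambda=L^2,\qquad\alpha_j=2^{-j},\qquad b_j=\lceil CjL^j\rceil,$$
where $C=C(\theta,K)$ is a large constant fixed in Appendix B. Algorithm 1 produces hypotheses $g_0,g_1,\dots$ in stages. While the signal is too weak to detect, it uses a linear hypothesis whose expected reward we can compute. After that, it scales down the best available hypothesis so as not to exceed an optimistic estimate $p_j$. Batch sizes grow by a factor of about $L$, so $p_j$ is essentially a linear extrapolation in the *square* of the sample size.

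**Algorithm 1: Learning below the Optimistic Estimate**

Set $g_0=0$ and $g_1=h_{\varphi(x_1,y_1)}/200$, and start with an empty pool. For $j=2,3,\dots$, take the next four batches I–IV of $b_j$ examples each.

1. Let $\hat\mu$ be the mean of $\varphi$ on batch I. Let $v=\hat\mu/\|\hat\mu\|$, with $v=0$ if $\hat\mu=0$. Add $h_v$ to the pool. For each $0\le t\le L^j$, also add the output of $B$ on the first $t$ examples of batch I.

2. If $\|\hat\mu\|<200\alpha_j$, the stage is *closed*. Let $R=400b_j\alpha_j$, and let $Z_t$ be the sum of $\varphi$ over the first $t$ examples of batch II. Let $\nu$ be the first $t$ with $\|Z_t\|>R-1$, or $b_j$ if there is none. Set $g_j=h_{Z_\nu/R}$.

3. Otherwise the stage is *open*. Let $\hat r$ denote empirical reward on batch II, and let $\hat h$ maximize $\hat r$ over the pool. Compute the optimistic estimate, the ceiling and the target:
$$p_j=\hat r(g_{j-1})+\max\big\{6\alpha_j,\ \Lambda\big(\hat r(g_{j-1})-\hat r(g_{j-2})-3\alpha_j\big)\big\},$$
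$$s_j=\hat r(\hat h)-10\alpha_j,\qquad a_j=\max\{0,\min\{p_j,s_j\}\}.$$
Compute shifts $\sigma$ and $\sigma'$ from batches III and IV as described below. Set $g_j=0$ if $a_j=0$, and otherwise
$$g_j(x,y)=\frac{a_j}{\hat r(\hat h)}\,\hat h(x,y+\sigma+\sigma').$$

**Shifts:** Turn each example $(x,y)$ of the batch into a $\pm1$ coin with mean $h_v(x,y)$, and let $S$ be the sum of the coins. Let $S'$ be a sum of $b_j$ fair coins and let $W$ be uniform on $[0,1)$, both independent of everything else. Put
$$U=\Pr[S'>S\mid S]+W\Pr[S'=S\mid S].$$
The shift is $\lfloor KU\rfloor$. It is exactly uniform on $\mathbb Z_K$ if $r(h_v)=0$, and it is $0$ if $S$ is large.

**Interpolation:** Let $\ell_j=4b_{j+1}$ and $n_j=\ell_1+\dots+\ell_j$, with $n_0=0$. Put $G_0=0$ and $c_0=0$. For $n_{j-1}<i\le n_j$, put
$$G_i=g_{j-1}+\frac{i-n_{j-1}}{\ell_j}(g_j-g_{j-1}),\qquad c_i=\frac{\ell_j}{\Lambda^j}.$$
The hypothesis $g_j$ uses the first $n_{j-1}+1$ examples, so $G_i$ uses at most $i$ examples.

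**Clock:** Let $\pi_i=2(c_i+c_{i+1})$. Consider the Markov chain on $\{0,1,\dots\}$ with
$$Q(i,i)=\tfrac12,\qquad Q(i,i+1)=c_{i+1}/\pi_i,\qquad Q(i,i-1)=c_i/\pi_i.$$
Run two copies from $0$, independently of each other and of the data. Let $\tau_i$ and $\tau_i'$ be their hitting times of $i$. Let $N_n$ be the largest $i\ge1$ with $\tau_{i-1}+\tau_i'\le n$, or $0$ if there is none. Then $N_n\le n$.

**On $n$ examples, the rule $A$ outputs $G_{N_n}$.** It calls $B$ at most $n$ times and accesses $\varphi$ only through inner products.

**Theorem 3.** Fix any rule $B$, feature map $\varphi$ and $\theta\in(0,1/2]$.

(a) The rule $A$ is completely monotone and has delay $O(m^{2+\theta}\log^4m)$.

(b) With $\Lambda=L$ in place of $L^2$, the rule that outputs $G_n$ is convex and has delay $O(m^{1+\theta}\log m)$.

The constants depend only on $\theta$ and $K$.

By Theorem 1, neither exponent can be improved. The next theorem shows that a completely monotone rule can still reach the Bayes error.

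**Theorem 4.** On every domain with a countably generated $\sigma$-algebra, such as $\mathbb R^d$, there is a completely monotone rule whose expected error converges to the Bayes error for every distribution.

### 4.2 Proof Sketch of Theorem 3

Let $V_j=\mathbb E\,r(g_j)$ and $d_j=V_j-V_{j-1}$. The proof uses three lemmas, the first two of which hold for any $\Lambda\ge4$. Complete proofs are in Appendix B.

**Lemma 5.** For every $P$ and every $j\ge1$, we have $d_j\ge0$ and $d_{j+1}\le\Lambda d_j$.

When the signal is weak, $V_j\approx2^ju^2/400$ by Wald's identity. Since $u$ can be arbitrarily small, the effect of opening a stage by mistake must also be proportional to $u^2$. Each of the two shifts supplies one factor of $u$. When the signal is strong, the cap $p_j$ enforces the inequality with enough slack to absorb failures of estimation.

**Lemma 6.** Suppose $u\ge201\alpha_k$ and $\Lambda^{J-k}>2^{k+1}$. Then $V_J\ge\max_{t\le L^k}f_B(t)-7\alpha_k$.

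The ceiling holds back a reserve of order $\alpha_j$, so the slope never vanishes. When a much better hypothesis appears, the increments grow by a factor of about $\Lambda$ per stage until the new ceiling is reached.

**Lemma 7.** Let $N_n$ be the clock defined by any positive numbers $c_1,c_2,\dots$. Let $F$ be a sequence such that $\kappa_i=c_i(F(i)-F(i-1))$ is nonincreasing with limit $0$. Then $n\mapsto\mathbb E\,F(N_n)$ satisfies (1) for all $k$.

The increments of $\mathbb E\,F(N_n)$ turn out to be positive combinations of return probabilities of killed reversible chains, and these are mixtures of exponentials. For $F(i)=\mathbb E\,r(G_i)$, the hypothesis of Lemma 7 is supplied by Lemma 5. The delay follows from Lemma 6 and a bound on hitting times.

### 4.3 Proof Sketch of Theorem 4

We choose a feature map whose signal vanishes only when the label is uniform and independent of the instance. In that case every hypothesis is optimal. In all other cases Theorem 3 applies for large $m$. The details are in Appendix C.

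## 5 Conclusion and Future Work

Every classifier can be given a completely monotone learning curve on all distributions. The optimal worst-case delay has exponent $2+\theta$, compared with $1+\theta$ for convexity. Our rule is randomized, the guarantee concerns expected error, and the constants are large. A gap of $\log^4m$ remains between the bounds. It would be interesting to determine the cost of the finite orders above two, and to treat the squared and logarithmic losses.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 2

For $z\in[0,1]$, write $z=\cos\omega$ with $\omega\in[0,\pi/2]$. By Fejér's identity,
$$q(z):=1-\left(\frac{\sin(k\omega/2)}{k\sin(\omega/2)}\right)^2=\frac2{k^2}\sum_{i=1}^{k-1}(k-i)(1-\cos i\omega).$$
So $q$ is a polynomial of degree less than $k$, with $q(1)=0$ and $0\le q\le1$ on $[0,1]$. Write $q(z)=\sum_t\beta_t(1-z^t)$. By the Chebyshev recurrence, the coefficients of $\cos i\omega$ as a polynomial in $z$ have absolute sum at most $3^i$. The weights $2(k-i)/k^2$ sum to at most $1$, so $\sum_t|\beta_t|\le3^k$.

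We claim that $q(z)\ge\frac1{20}\min\{1,k^2(1-z)\}$. If $k\sin(\omega/2)\ge\sqrt2$, then $q(z)\ge1/2$. Otherwise $k\omega<\pi$, because $\sin(\omega/2)\ge\sqrt2\,\omega/\pi$. In that case, for $i<k$,
$$1-\cos i\omega\ge2(i\omega/\pi)^2\ge4i^2(1-z)/\pi^2.$$
Since $\sum_i(k-i)i^2=k^2(k^2-1)/12$, we obtain
$$q(z)\ge\frac{2(k^2-1)}{3\pi^2}(1-z)\ge\frac{k^2(1-z)}{20},$$
which proves the claim. Consequently,
$$1-z^n\le\min\{1,n(1-z)\}\le20\max\{1,n/k^2\}\,q(z).$$
By Proposition 1, $\Phi(f)=\int q\,d\lambda$. Integrating $q\le1$ and the last display against $\lambda$ gives the two inequalities. ∎

### A.2 Proof of Theorem 1

Let $X$ be the disjoint union of a point $*$ and the spaces $\mathbb F_2^d$ for $d\ge1$. Put $\varphi(*,0)=1/2$ and $\varphi(*,1)=-1/2$, with $\varphi=0$ elsewhere. The rule $B$ predicts $0$ at $*$. On each $\mathbb F_2^d$ it uses a linear function consistent with the examples there, or the zero function if none exists.

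Let $d=\lfloor m/2\rfloor$ and $k=\lfloor d/3\rfloor$. For $w\in\mathbb F_2^d$, the distribution $P_w$ returns $(*,0)$ with probability $2u$. Otherwise it returns $(x,w\cdot x)$ with $x$ uniform in $\mathbb F_2^d$. The distribution $P_\circ$ is the same, except that labels on $\mathbb F_2^d$ are fair coins. All these distributions have signal $u$.

Under $P_w$, the rule $B$ makes no error if the sample spans $\mathbb F_2^d$. A union bound over hyperplanes gives $\mathrm{err}_B(m)\le2^d(1/2+u)^m\le(3/4)^m$.

Let $F_\circ$ be the reward curve of $A$ under $P_\circ$, and let $F$ be the average over $w$ of its curves under $P_w$. Both inherit the inequalities (1) that $A$ satisfies. Under $P_\circ$ only the point $*$ contributes reward, so $|F_\circ(n)|\le u$ for all $n$.

Consider $t$ training points and one test point. Those different from $*$ are linearly independent except with probability at most $\sum_{i=0}^t2^{i-d}<2^{t+1-d}$. When they are independent, a uniform $w$ labels them by independent fair coins. Hence
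$$|F(t)-F_\circ(t)|\le\eta:=2^{k+1-d}\qquad(t\le k).$$
For large $m$ we have $2\eta\,3^k\le4(6^{1/3}/2)^d\le0.96^m\le u$. In particular, $F(0)\le2u$.

(a) By Lemma 2, $\Phi(F)\le\Phi(F_\circ)+2\eta\,3^k\le3u$. For $n^*=\lfloor k^2/(300u)\rfloor$, the same lemma gives
$$F(n^*)\le2u+60u\max\{1,n^*/k^2\}\le\tfrac1{150}+\tfrac15<\tfrac14.$$

(b) We have $F(k)-F(0)\le2u+2\eta\le3u$. For $n^*=\lfloor k/(15u)\rfloor$, inequality (2) gives $F(n^*)\le\frac1{150}+\frac15<\frac14$.

In either case, some $P_w$ gives reward at most $1/4$ at $n^*$, and hence error at least $1/4$. By monotonicity the same holds for all $n\le n^*$. Finally, $k\ge m/7$ for large $m$. ∎

## B Proof of Theorem 3

### B.1 Accurate Stages

We use the following inequality [14, Theorem 3.5]. If a martingale in a separable Hilbert space starts at $0$ and has increments of norm at most $1$, then its norm reaches $b\alpha$ within $b$ steps with probability at most $2e^{-b\alpha^2/2}$. Hoeffding's inequality gives the same bound for a deviation of $\alpha$ in the mean of $b$ independent variables in $[-1,1]$.

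For the analysis, define the sums, empirical rewards and coins at every stage, whether it is open or closed. Call stage $j\ge2$ *accurate* if all of the following hold.

- On each of batches I and II, the sum of $\varphi$ over the first $t$ examples is within $b_j\alpha_j$ of $t\mu$ for all $t\le b_j$.
- We have $|\hat r(g)-r(g)|\le\alpha_j$ for $g_{j-1}$, for $g_{j-2}$, and for every member of the pool.
- On each of batches III and IV, the mean of the coins is within $\alpha_j$ of $r(h_v)$.

There are at most $3L^j$ conditions, and each hypothesis is independent of the batch on which it is evaluated. So stage $j$ is inaccurate with probability at most $\delta_j=6L^je^{-b_j\alpha_j^2/2}$. Since $b_j\alpha_j^2\ge Cj$, we can fix $C\ge2$ so that
$$Kb_j^2\delta_j\le10^{-6}\alpha_j\qquad(j\ge2).\tag{3}$$

Write $r_j=r(g_j)$, $D_j=r_j-r_{j-1}$ and $\rho_j=u^2/(400\alpha_j)$. Let $Y_j$ be the largest reward in the pool at stage $j$. It is nondecreasing in $j$.

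**Claim 1.** Suppose stage $j$ is accurate.

(a) If it is closed, then $u\le201\alpha_j$ and $|r_j-\rho_j|\le u/400$. In particular $r_j\le0.51u$, and $r_j\ge0$ if $u\ge\alpha_j$.

(b) If it is open, then $u\ge199\alpha_j$ and $Y_j\ge u-2\alpha_j$. Moreover,
$$s_j\ge Y_j-11\alpha_j,\qquad|r_j-a_j|\le\alpha_j,\qquad-\alpha_j\le r_j\le Y_j-8\alpha_j.$$

*Proof.* The bounds on $u$ follow from $\|\hat\mu-\mu\|\le\alpha_j$.

(a) For all $t$ we have $\|Z_t\|\le202b_j\alpha_j\le R-1$. So $\nu=b_j$, and $r_j=\langle Z_{b_j},\mu\rangle/R$ is within $b_j\alpha_ju/R=u/400$ of $\rho_j$.

(b) We have $r(h_v)\ge\|\hat\mu\|-\alpha_j\ge\max\{199\alpha_j,u-2\alpha_j\}$. Both coin sums therefore exceed $b_j\alpha_j$. By Hoeffding's inequality and (3), $U\le e^{-b_j\alpha_j^2/2}<1/K$, so both shifts are $0$.

Also $|\hat r(\hat h)-Y_j|\le\alpha_j$, which gives $0<Y_j-11\alpha_j\le s_j\le Y_j-9\alpha_j$. Thus $0\le a_j\le s_j<\hat r(\hat h)$, and $r_j=a_j\,r(\hat h)/\hat r(\hat h)$ is within $\alpha_j$ of $a_j$. The last two bounds follow. ∎

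### B.2 Proof of Lemma 5

We first treat a weak signal.

**Claim 2.** If $j\ge1$ and $u\le198\alpha_j$, then $|V_j-\rho_j|\le\rho_j/1000$.

*Proof.* We have $V_1=u^2/200=\rho_1$, so let $j\ge2$. The stage is open with probability at most $\delta_j$, and $\nu<b_j$ with probability at most $\delta_j$. Batches I and II are independent. By Wald's identity, the closed case contributes
$$\Pr[\text{closed}]\cdot u^2\,\mathbb E\nu/R\in[(1-2\delta_j)\rho_j,\ \rho_j]$$
to $V_j$.

For the open case, condition on everything that precedes batches III and IV. The coins are independent with mean $r(h_v)$, and $|r(h_v)|\le u$. Coupling them with fair coins shows that the law of each shift differs from the uniform law by a signed measure of total mass $0$ and $\ell_1$ norm at most $b_ju$. The law of $\sigma+\sigma'$ differs from uniform by the convolution of these two measures, whose norm is at most $b_j^2u^2$.

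A uniformly shifted hypothesis has expected reward $0$. So the open case contributes at most $\delta_jb_j^2u^2$ in absolute value. By (3) this is at most $10^{-4}\rho_j$, and the claim follows. ∎

The next two claims treat a strong signal. Note that $u\ge99\alpha_j$ forces $j\ge8$.

**Claim 3.** Suppose $u\ge99\alpha_j$ and stages $j-1$ and $j$ are accurate. Then $D_j\ge4\alpha_j$. If stage $j$ is open, then $a_j=\min\{p_j,s_j\}$.

*Proof.* Suppose stage $j$ is closed. Then $u\le201\alpha_j<199\alpha_{j-1}$, so stage $j-1$ is closed too. By Claim 1(a),
$$D_j\ge\frac{\rho_j}2-\frac u{200}=\frac u{800}\Big(\frac u{\alpha_j}-4\Big)\ge4\alpha_j.$$

Suppose stage $j$ is open. We show that $-2\alpha_j\le r_{j-1}\le Y_j-16\alpha_j$. If stage $j-1$ is open, this follows from Claim 1(b). If it is closed, then $r_{j-1}\ge0$ and $Y_j-r_{j-1}\ge0.49u-2\alpha_j\ge16\alpha_j$.

It follows that $s_j\ge r_{j-1}+5\alpha_j>0$. The definition of $p_j$ gives $p_j\ge r_{j-1}+5\alpha_j$ as well. Hence $a_j=\min\{p_j,s_j\}$ and $r_j\ge a_j-\alpha_j\ge r_{j-1}+4\alpha_j$. ∎

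**Claim 4.** Suppose $u\ge99\alpha_j$ and stages $j-1$, $j$ and $j+1$ are accurate. Then $D_{j+1}\le\Lambda(D_j-\alpha_j/4)$.

*Proof.* Suppose stage $j+1$ is closed. As in Claim 3, all three stages are then closed. Since $u/200\le0.03\rho_j$, Claim 1(a) gives $D_{j+1}\le1.03\rho_j$ and $D_j\ge0.47\rho_j$. Using $D_j\ge4\alpha_j$, we get
$$D_{j+1}\le3D_j\le\tfrac34\Lambda D_j\le\Lambda(D_j-\alpha_j).$$

Suppose stage $j+1$ is open, and write $\alpha=\alpha_{j+1}$. Claim 3 gives $a_{j+1}\le p_{j+1}$ and $D_j\ge8\alpha$. Therefore
$$D_{j+1}\le2\alpha+\max\{6\alpha,\Lambda(D_j-\alpha)\}=2\alpha+\Lambda(D_j-\alpha)\le\Lambda(D_j-\alpha/2).\qquad∎$$

We now prove the lemma. If $u\le99\alpha_j$, then Claim 2 applies to all stages up to $j+1$. It gives $d_j\ge0.49\rho_j$ and $d_{j+1}\le1.01\rho_j$, including for $j=1$. Hence $d_{j+1}\le\Lambda d_j$.

If $u>99\alpha_j$, let $\delta=\delta_{j-1}+\delta_j+\delta_{j+1}\le4\cdot10^{-6}\alpha_j$. Claim 4 and $|D_i|\le1$ give
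$$d_{j+1}-\Lambda d_j\le-(1-\delta)\Lambda\alpha_j/4+(1+\Lambda)\delta<0.$$

Finally, if some $d_j$ were negative, then $d_{j+i}\le\Lambda^id_j\to-\infty$. This contradicts $|d_{j+i}|\le1$. ∎

### B.3 Proof of Lemma 6

By (3), stages $k-1,\dots,J$ are all accurate except with probability at most $\alpha_k$. Assume they are. Then stages $k,\dots,J$ are open, and Claim 3 applies to each of them. Let $e_j=D_j-3.5\alpha_j$, so that $e_k\ge\alpha_k/2$.

If $a_j=p_j$, then $D_j\ge\Lambda(D_{j-1}-5\alpha_j)-2\alpha_j$. Since $\Lambda\ge4$, this implies
$$e_j\ge\Lambda(D_{j-1}-7\alpha_j)=\Lambda e_{j-1}.\tag{4}$$
If (4) held for all $k<j\le J$, we would have $D_J\ge\Lambda^{J-k}\alpha_k/2>1$, which is impossible. So $a_j=s_j$ for some such $j$. For that $j$, Claim 1(b) gives
$$r_j\ge Y_j-12\alpha_j\ge Y_k-6\alpha_k.$$
By Claim 3, $r_J\ge r_j$. Taking expectations and allowing for the exceptional event gives $V_J\ge\mathbb EY_k-7\alpha_k$. For each $t\le L^k$, the pool at stage $k$ contains an output of $B$ on $t$ examples. Hence $\mathbb EY_k\ge f_B(t)$. ∎

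### B.4 Proof of Lemma 7

For $T\ge1$, let $Q_T$ be the restriction of $Q$ to $\{0,\dots,T-1\}$. We first prove that for all $n\ge0$,
$$\sum_{i=1}^T\frac1{c_i}\Pr[\tau_{i-1}+\tau_i'=n+1]=\frac{Q_T^n(0,0)}{\pi_0}.\tag{5}$$

Fix $z\in(0,1)$ and let $\psi_i=1/\mathbb E\,z^{\tau_i}$, so $\psi_0=1$. For $i\le T$, the strong Markov property shows that the hitting time of $T$ from $i$ has generating function $\psi_i/\psi_T$. Let $\gamma_i=\sum_nz^nQ_T^n(i,0)$ for $i<T$, and let $\gamma_T=0$. Conditioning on the first step gives, for $i<T$,
$$\psi_i=z(Q\psi)_i,\qquad\gamma_i=\mathbf 1[i=0]+z(Q\gamma)_i.$$

Define $W_0=0$ and $W_i=c_i(\gamma_{i-1}\psi_i-\gamma_i\psi_{i-1})$. For $i<T$,
$$W_{i+1}-W_i=\pi_i\big(\gamma_i(Q\psi)_i-\psi_i(Q\gamma)_i\big)=\frac{\pi_0}z\,\mathbf 1[i=0].$$
So $W_i=\pi_0/z$ for $1\le i\le T$. Equivalently,
$$\frac{\gamma_{i-1}}{\psi_{i-1}}-\frac{\gamma_i}{\psi_i}=\frac{\pi_0}{z\,c_i\,\psi_{i-1}\psi_i}.$$
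Summing over $i$ gives $z\gamma_0/\pi_0=\sum_{i\le T}c_i^{-1}\,\mathbb E\,z^{\tau_{i-1}+\tau_i'}$. Comparing coefficients proves (5).

The matrix $Q_T$ is reversible with respect to $\pi$, so a diagonal conjugation makes it symmetric. Its eigenvalues lie in $[0,1]$, because $2Q_T-I$ is substochastic. By the spectral theorem, $Q_T^n(0,0)$ is a convex combination of sequences $z^n$ with $z\in[0,1]$.

The times $\tau_{i-1}+\tau_i'$ increase with $i$, so
$$\mathbb E\,F(N_n)=F(0)+\sum_{i\ge1}\frac{\kappa_i}{c_i}\Pr[\tau_{i-1}+\tau_i'\le n].$$
Substitute $\kappa_i=\sum_{T\ge i}(\kappa_T-\kappa_{T+1})$, in which all terms are nonnegative. By (5),
$$\mathbb E\,F(N_{n+1})-\mathbb E\,F(N_n)=\frac1{\pi_0}\sum_{T\ge1}(\kappa_T-\kappa_{T+1})\,Q_T^n(0,0).$$
This is a positive mixture, of finite total mass, of sequences $z^n$ with $z\in[0,1]$. Since $(-\Delta)^{k-1}z^n=(1-z)^{k-1}z^n\ge0$, inequality (1) holds for all $k$. ∎

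### B.5 Completing the Proof

Let $F(i)=\mathbb E\,r(G_i)$. For $n_{j-1}<i\le n_j$ we have $F(i)-F(i-1)=d_j/\ell_j$. By Lemma 5, $F$ is nondecreasing. Also $F(0)=0$ and $F(n_j)=V_j$.

**Shape.** In part (a), $\kappa_i=d_j/\Lambda^j$. This is nonincreasing with limit $0$ by Lemma 5. Since $f_A(n)=\mathbb E\,F(N_n)$, Lemma 7 shows that $A$ is completely monotone.

In part (b), $b_{j+1}\ge L(CjL^j+1)\ge Lb_j$, so $\ell_{j+1}\ge L\ell_j$. Lemma 5 with $\Lambda=L$ then shows that $d_j/\ell_j$ is nonincreasing, which is convexity.

**Delay.** Suppose $u\ge m^{-\theta}$. Let $k$ be the least integer with $201\alpha_k\le m^{-\theta}$, and let $J$ be the least integer with $\Lambda^{J-k}>2^{k+1}$. Then
$$m\le L^k=O(m),\qquad J=O(\log m),\qquad\Lambda^J=O(\Lambda^km^\theta).$$
Lemma 6 gives $V_J\ge\max_{t\le m}f_B(t)-7\alpha_k$. In part (b), this reward is attained for all $n\ge n_J$, and $n_J=O(JL^J)=O(m^{1+\theta}\log m)$.

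In part (a), it remains to bound the time that the clock takes to reach $n_J$. Let $H_i$ be the expected time from $i-1$ to $i$. Conditioning on the first step gives $c_iH_i=\pi_{i-1}+c_{i-1}H_{i-1}$, so $H_i=(\pi_0+\dots+\pi_{i-1})/c_i$. Since $\Lambda=L^2$ and $\ell_j=O(jL^j)$,
$$\mathbb E\,\tau_{n_J}\le\Big(\sum_{i=1}^{n_J}\frac1{c_i}\Big)\Big(4\sum_{i=1}^{n_J}c_i\Big)=4\Big(\sum_{j=1}^J\Lambda^j\Big)\Big(\sum_{j=1}^J\frac{\ell_j^2}{\Lambda^j}\Big)=O(\Lambda^JJ^3).$$

Let $H=\lceil\mathbb E\,\tau_{n_J}\rceil$. From any state below $n_J$, the expected hitting time of $n_J$ is at most $H$. Markov's inequality, applied to consecutive blocks of $2H$ steps, gives $\Pr[\tau_{n_J}>2HJ]\le2^{-J}$. For $n\ge4HJ$ we therefore have $\Pr[N_n<n_J]\le2^{1-J}\le\alpha_k$, and
$$f_A(n)\ge V_J-\alpha_k\ge\max_{t\le m}f_B(t)-m^{-\theta}.$$
Finally, $4HJ=O(\Lambda^JJ^4)=O(m^{2+\theta}\log^4m)$. ∎

## C Proof of Theorem 4

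Let $E_1,E_2,\dots$ enumerate a countable algebra that generates the $\sigma$-algebra of $X$. Define a feature map into $\ell_2$, with coordinates indexed by $i\ge1$ and $y'\in\mathbb Z_K$, by
$$\varphi(x,y)_{i,y'}=K^{-1}2^{-i/2}\,\mathbf 1[x\in E_i]\,\big(\mathbf 1[y=y']-1/K\big).$$
There are countably many classifiers whose label regions belong to the algebra. Let $B$ output the $t$-th of them when given $t$ examples. Every measurable partition can be approximated in probability by partitions from the algebra, so $\inf_t\mathrm{err}_B(t)$ is the Bayes error. Let $A$ be the rule of Theorem 3(a) with $\theta=1/2$.

If $u>0$, the delay guarantee applies for all large $m$, and $\mathrm{err}_A(n)$ converges to the Bayes error.

If $u=0$, then $\Pr[x\in E,\,y=y']=\Pr[x\in E]/K$ for every $y'$ and every $E$ in the algebra. The same then holds for every measurable $E$. So the label is uniform and independent of $x$, and every hypothesis attains the Bayes error. ∎
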